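\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hp}{\mathcal{H}_p(\Gamma)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bphi}{\bm{\varphi}}
\DeclareMathOperator{\dv}{div}

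\begin{document}

\title[Boundary control of stochastic Navier-Stokes equations]
{Optimal boundary controls in compact sets for stochastic
2D Navier-Stokes equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Chemetov and Cipriano. For the
Navier-Stokes equations in a bounded planar $C^2$ domain, with Lipschitz
multiplicative noise, the velocity tracking cost attains its minimum on every
nonempty compact set of predictable Navier-slip boundary controls. The proof
includes the construction of the state and uses neither weak limits nor
moment estimates. One inequality shows, with a pigeonhole argument, that the
Galerkin approximations are Cauchy in probability, and it also shows that the
state depends continuously on the control. Fatou's lemma then gives the
minimizer. Exponential moments of the control and fourth moments of the
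initial velocity serve only to make the cost finite.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of a theorem of Chemetov and
Cipriano \cite{CC} on steering a random incompressible flow from the boundary.
The fluid occupies a bounded connected open set $\cO\subset\mathbb{R}^2$ with
boundary $\Gamma$ of class $C^2$. Its velocity $\by$ and pressure $\pi$ obey
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
d\by=(\nu\Delta\by-(\by\cdot\nabla)\by-\nabla\pi)\,dt+\bG(t,\by)\,d\cW_t
 &\text{in }\cO_T=(0,T)\times\cO,\\[1mm]
\dv\by=0&\text{in }\cO_T,\\[1mm]
\by\cdot\bn=a,\qquad[2D(\by)\bn+\alpha\by]\cdot\btau=b
 &\text{on }\Gamma_T=(0,T)\times\Gamma,\\[1mm]
\by(0)=\by_0&\text{in }\cO.
\end{array}
\right.
\end{equation}
The viscosity $\nu$ and the friction coefficient $\alpha$ are positive
constants, $D(\by)$ is the symmetric part of $\nabla\by$, and $\bn$, $\btau$
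are the outer unit normal and the unit tangent. The controller chooses the
flux $a$, subject to $\int_\Gamma a\,d\gamma=0$, and the tangential datum $b$.
Given a target $\by_d\in L_2(\Omega\times\cO_T)$ and weights
$\lambda_1,\lambda_2>0$, the cost is
\begin{equation}\label{cost}
J(a,b,\by)=\frac12\,\E\int_{\cO_T}|\by-\by_d|^2\,d\mathbf{x}\,dt
+\frac12\,\E\int_{\Gamma_T}(\lambda_1|a|^2+\lambda_2|b|^2)\,d\gamma\,dt .
\end{equation}
For a set $\cA$ of admissible controls, the problem reads
\[
(\mathcal{P})\qquad
\text{minimize }J(a,b,\by)\text{ over }(a,b)\in\cA,
\text{ where }\by\text{ solves \eqref{NS}.}
\]

Theorem 4.1 of \cite{CC} states that $(\mathcal{P})$ has a solution if $\cA$
is compact in the control space recalled in Section~\ref{sec:setting}, the
controls have uniformly bounded exponential moments, and the data have fourth
moments. The proof there derives weighted second and fourth moment bounds,
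extracts weak limits, and identifies the nonlinear terms by Breckner's method
(see \cite{Br}). The extraction and identification are carried out twice, for
the Galerkin sequence and for a minimizing sequence. The sequel \cite{CC2}
quotes this theorem, and proves weighted Lipschitz estimates and optimality
conditions. The closest work to ours is that of Phuong, Nane and Ulusoy
\cite{PNU} on Dirichlet controls whose path norms are uniformly bounded. They
pass from a weighted stability estimate, through convergence in probability,
to continuity of the cost. Our last step follows the same scheme. Their state
is constructed from moment bounds, weak limits and local monotonicity, in the
manner of \cite{MS,LR}.

We prove the theorem of \cite{CC}, together with existence and uniqueness of
the state, by means of three observations.
\begin{enumerate}
\item If we subtract from $\by$ only the harmonic gradient with flux $a$, then
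the time derivative and the self-advection of this lifting are gradients and
drop out. The drift becomes affine in the control, and a single short estimate
compares any two states (Lemma~\ref{lem:key}).
\item The error between Galerkin approximations of orders $n\le l$ is governed
by a quantity that is square summable over dyadic cutoffs $n$. Any two
approximations of high order are therefore close to a common one of lower
order, and the sequence is Cauchy in probability (Theorem~\ref{thm:exist}).
\item The cost is nonnegative, so convergence in probability suffices for its
lower semicontinuity (Theorem~\ref{thm:main}).
\end{enumerate}
No result of \cite{CC} and no existence theorem for stochastic partial
differential equations is used.

Section~\ref{sec:setting} lists the classical facts that we need and proves a
Gronwall lemma in probability. The state is constructed in
Section~\ref{sec:state} and the optimal control in Section~\ref{sec:control}.
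Section~\ref{sec:conclusion} discusses the scope of the argument and the
origin of its ingredients.

\section{General setting}\label{sec:setting}

We write $(\cdot,\cdot)$ for the inner product of $L_2(\cO)$ and $\|\cdot\|_q$
for the norm of $L_q(\cO)$. An exponent $p\in(2,\infty)$ is fixed throughout.
Constants $C$ depend only on $\cO,T,\nu,\alpha,p$ and the constant $K$ in
\eqref{G}. Put
\[
H=\{\bv\in L_2(\cO):\dv\bv=0,\ \bv\cdot\bn=0\},\qquad V=H\cap H^1(\cO),
\]
and, for $\bv,\bw\in H^1(\cO)$,
\[
(\bv,\bw)_V=2(D\bv,D\bw)+\alpha\int_\Gamma\bv\cdot\bw\,d\gamma .
\]
By Korn's inequality, the norm $\|\cdot\|_V$ is equivalent on $V$ to the $H^1$
norm. The embedding $V\subset H$ is dense and compact, and gradients of $H^1$
functions are orthogonal to $H$. Ladyzhenskaya's inequality and integration by
parts give, for $\bv,\bw,\bphi\in V$,
\begin{equation}\label{lady}
\|\bv\|_4^2\le C\|\bv\|_2\|\bv\|_V,\qquad
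((\bv\cdot\nabla)\bw,\bphi)=-((\bv\cdot\nabla)\bphi,\bw).
\end{equation}
Our path space is the Banach space
\[
X=C([0,T];H)\cap L_2(0,T;V),\qquad
\|\bv\|_X^2=\sup_{t\le T}\|\bv(t)\|_2^2+\int_0^T\|\bv\|_V^2\,dt .
\]

The spectral theorem provides an orthonormal basis $\{\be_i\}\subset V$ of $H$
with $(\be_i,\bv)_V=\mu_i(\be_i,\bv)$ for $\bv\in V$, where
$0<\mu_i\to\infty$. We use the dyadic subspaces
\[
V_n=\operatorname{span}\{\be_i:\mu_i\le4^n\},\qquad n\ge0 .
\]
Let $P_n$ be the orthogonal projection of $H$ onto $V_n$, and let $Q_n=I-P_n$.
These projections are also orthogonal in $V$, and $Q_n\to0$ strongly in both
spaces. Expanding in the basis and using
$\sum_{n:\,4^n<\mu}4^n\le2\mu$, we get
\begin{equation}\label{dyadic}
\|P_n\bv\|_V\le2^n\|\bv\|_2,\qquad
\sum_{n\ge0}4^n\|Q_n\bv\|_2^2\le2\|\bv\|_V^2,\qquad\bv\in V .
\end{equation}

Let $\cW$ be an $\mathbb{R}^m$-valued Wiener process on a complete filtered
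space $(\Omega,\mathcal{F},\{\mathcal{F}_t\},\PP)$, with all null sets in
$\mathcal{F}_0$. The coefficient $\bG$ is measurable, takes values in the
Hilbert space $H\times\dots\times H$ ($m$ factors), and satisfies
\begin{equation}\label{G}
\|\bG(t,\bv)-\bG(t,\bw)\|_2^2\le K\|\bv-\bw\|_2^2,\qquad
\|\bG(t,\bv)\|_2\le K(1+\|\bv\|_2).
\end{equation}
Since $\bG$ is evaluated at $\by$, its arguments are all divergence-free
fields in $L_2(\cO)$.

Following \cite{CC}, set
\begin{align*}
\|(a,b)\|_{\Hp}={}&\|a\|_{W_p^{1-1/p}(\Gamma)}
+\|\partial_ta\|_{H^{1/2}(\Gamma)}\\
&+\|b\|_{W_p^{-1/p}(\Gamma)}+\|b\|_{L_2(\Gamma)}
+\|\partial_tb\|_{H^{-1/2}(\Gamma)} .
\end{align*}
A \emph{control} is a predictable pair
$(a,b)\in L_2(\Omega\times(0,T);\Hp)$ with $\int_\Gamma a\,d\gamma=0$. Its
paths lie in $H^1(0,T;H^{1/2}(\Gamma)\times H^{-1/2}(\Gamma))$ and are taken
continuous. Most of our estimates involve only
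\[
h=\|a\|_{W_p^{1-1/p}(\Gamma)}+\|b\|_{L_2(\Gamma)}\le\|(a,b)\|_{\Hp}.
\]

Besides finite-dimensional It\^o calculus, we quote two textbook results.

\smallskip
\noindent\textbf{(N)} \emph{The Neumann problem}
\cite[Chapter I, Theorem 1.10]{GR}. Let $1<q<\infty$ and let
$a\in W_q^{1-1/q}(\Gamma)$ have mean zero. There is a harmonic function
$\phi\in W_q^2(\cO)$ with $\partial_{\bn}\phi=a$, unique up to a constant, and
$\|\nabla\phi\|_{W_q^1(\cO)}\le C_q\|a\|_{W_q^{1-1/q}(\Gamma)}$.

\smallskip
\noindent\textbf{(S)} \emph{Ordinary stochastic equations}
\cite[Theorem 3.1.1]{PR}. Let $f(t,x)$ and $g(t,x)$ be progressively
measurable, and continuous in $x\in\mathbb{R}^d$. Suppose that there are
nonnegative adapted processes $\kappa$ and $\kappa_R$, $R>0$, with integrable
paths, such that
\begin{gather*}
2x\cdot f(x)+|g(x)|^2\le\kappa(1+|x|^2),\qquad
|f(x)|+|g(x)|^2\le\kappa_R,\\
2(x-x')\cdot(f(x)-f(x'))+|g(x)-g(x')|^2\le\kappa_R|x-x'|^2
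\end{gather*}
for all $R$ and all $|x|,|x'|\le R$. Then $dx=f(x)\,dt+g(x)\,d\cW_t$ has a
unique continuous adapted solution on $[0,T]$ for each
$\mathcal{F}_0$-measurable initial value. (The filtration in \cite{PR} is
right-continuous. This is harmless, because a continuous
$\{\mathcal{F}_{t+}\}$-adapted process with such an initial value is
$\{\mathcal{F}_t\}$-adapted.)

\smallskip
The next lemma replaces all moment estimates. It is a form of Lenglart's
inequality \cite{Le}; see also \cite{Sch}. Inequalities between It\^o
differentials are understood as inequalities between their drifts.

\begin{lemma}\label{lem:gronwall}
Let $Z\ge0$ be an It\^o process with local martingale part $M$. Let
$Y,\rho,\eta\ge0$ be progressively measurable with integrable paths, and
suppose that
\[
dZ+Y\,dt\le(\rho Z+\eta)\,dt+dM .
\]
Put $Z^*=\sup_{t\le T}\bigl(Z(t)+\int_0^tY\,ds\bigr)$ and
$I(t)=Z(0)+\int_0^t\eta\,ds$. Then, for all $\varepsilon,\delta,R>0$,
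\begin{equation}\label{gronwall}
\PP(Z^*>\varepsilon)\le\frac{e^R\delta}{\varepsilon}+\PP(I(T)\ge\delta)
+\PP\Bigl(\int_0^T\rho\,dt>R\Bigr).
\end{equation}
Consequently, along a sequence for which $\int_0^T\rho\,dt$ is bounded in
probability, $Z^*$ is bounded in probability if $I(T)$ is, and $Z^*\to0$ in
probability if $I(T)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\xi(t)=\exp(-\int_0^t\rho\,ds)$ and $N(t)=\int_0^t\xi\,dM$. Since $\xi$
decreases from $1$, the product rule gives
\[
0\le\xi(t)\Bigl(Z(t)+\int_0^tY\,ds\Bigr)\le I(t)+N(t).
\]
Let $S=\inf\{t:I(t)\ge\delta\}\wedge T$. Then $\delta+N(t\wedge S)$ is a
nonnegative local martingale, hence a supermartingale, starting from $\delta$.
Its supremum exceeds $\varepsilon e^{-R}$ with probability at most
$e^R\delta/\varepsilon$. Outside the last two events in \eqref{gronwall} we
have $S=T$ and $Z^*\le e^R\sup_t(\delta+N(t))$. This proves \eqref{gronwall}.
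For the consequences, choose first $R$ and then $\delta$.
\end{proof}

\section{State equation}\label{sec:state}

Solutions are defined in \cite{CC} through the stationary Stokes flow $\ba$
with boundary data $(a,b)$. In weak form, $\ba\in H^1(\cO)$ satisfies
\begin{equation}\label{stokes}
\dv\ba=0,\qquad\ba\cdot\bn=a,\qquad
(\ba,\bphi)_V=\int_\Gamma b\,(\bphi\cdot\btau)\,d\gamma
\quad\forall\bphi\in V .
\end{equation}
We begin by separating its gradient part.

\begin{lemma}\label{lem:lift}
For every control, \eqref{stokes} has a unique solution $\ba=\bc+\br$, where
$\bc$ is a harmonic gradient and $\br\in V$. Both parts are linear in $(a,b)$,
adapted, and continuous in time with values in $H^1(\cO)$. They satisfy
\begin{gather}
\|\bc\|_{W_p^1}+\|\br\|_V\le Ch,\qquad
\sup_{t\le T}\bigl(\|\bc\|_{H^1}^2+\|\br\|_V^2\bigr)
\le C\int_0^T\|(a,b)\|_{\Hp}^2\,dt,\label{lift}\\
(\bc,\bphi)=0,\qquad((\bc\cdot\nabla)\bc,\bphi)=0\qquad\forall\bphi\in H .
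\label{cancel}
\end{gather}
\end{lemma}

\begin{proof}
Take $\bc=\nabla\phi$ from (N). Then \eqref{stokes} says exactly that
$\br=\ba-\bc$ is the Riesz representative in $V$ of the functional
$\bphi\mapsto\int_\Gamma b\,(\bphi\cdot\btau)\,d\gamma-(\bc,\bphi)_V$. The
first bound follows from (N) with $q=p$. By (N) with $q=2$, the map
$(a,b)\mapsto(\bc,\br)$ is bounded from the norm of
$H^{1/2}(\Gamma)\times H^{-1/2}(\Gamma)$ to that of $H^1(\cO)\times V$. The
embedding $H^1(0,T)\subset C([0,T])$ thus gives continuity and the second
bound. Finally, $\bc$ and $(\bc\cdot\nabla)\bc=\frac12\nabla|\bc|^2$ are
gradients of $H^1$ functions.
\end{proof}

\begin{definition}[{\cite[Definition 3.2]{CC}}]\label{def:sol}
Let $(a,b)$ be a control and $\bu_0$ an $\mathcal{F}_0$-measurable element of
$H$. A \emph{solution} of \eqref{NS} with $\by_0=\bu_0+\ba(0)$ is a process
$\by=\bu+\ba$, where $\bu$ is adapted with paths in $X$, such that for all
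$\bphi\in V$ and $t\in[0,T]$, almost surely,
\begin{align}
(\by(t),\bphi)={}&(\by_0,\bphi)+\int_0^t\Bigl[-\nu(\by,\bphi)_V
+\nu\int_\Gamma b\,(\bphi\cdot\btau)\,d\gamma
-((\by\cdot\nabla)\by,\bphi)\Bigr]ds\notag\\
&+\int_0^t(\bG(s,\by),\bphi)\,d\cW_s .\label{weak}
\end{align}
\end{definition}

We take as unknown $\bv=\by-\bc=\bu+\br$, the orthogonal projection of $\by$
onto $H$. By Lemma~\ref{lem:lift}, $\bv$ is adapted with paths in $X$ if and
only if $\bu$ is. Suppressing $(\omega,t)$, define
\begin{gather*}
L\bv=(\bv\cdot\nabla)\bc+(\bc\cdot\nabla)\bv,\qquad
\sigma(\bv)=\bG(t,\bv+\bc),\\
\langle F(\bv),\bphi\rangle
=\nu(\br-\bv,\bphi)_V-((\bv\cdot\nabla)\bv,\bphi)-(L\bv,\bphi).
\end{gather*}
By \eqref{cancel}, equation \eqref{weak} is equivalent to
\begin{equation}\label{red}
(\bv(t),\bphi)=(\bv^0,\bphi)+\int_0^t\langle F(\bv),\bphi\rangle\,ds
+\int_0^t(\sigma(\bv),\bphi)\,d\cW_s\qquad\forall\bphi\in V,
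\end{equation}
where $\bv^0=\bu_0+\br(0)$ is the projection of $\by_0$ onto $H$. Solutions of
\eqref{red} are always understood to be adapted with paths in $X$.

Since $W_p^1(\cO)\subset L_\infty(\cO)$ and
$H^1(\cO)\subset L_{2p/(p-2)}(\cO)$, the bounds \eqref{lift} and \eqref{G}
give
\begin{equation}\label{L}
\|L\bv\|_2\le Ch\|\bv\|_V,\qquad\|\sigma(\bv)\|_2\le C(1+h+\|\bv\|_2).
\end{equation}
When two controls are compared, subscripts indicate the control, and $\hat h$
denotes the quantity $h$ formed with their difference.

\begin{lemma}\label{lem:key}
For $\bv,\bv_1,\bv_2\in V$ and $\bw=\bv_1-\bv_2$ we have
\begin{equation}\label{coer}
2\langle F(\bv),\bv\rangle+\|\sigma(\bv)\|_2^2+\nu\|\bv\|_V^2
\le C(1+h^2)(1+\|\bv\|_2^2)
\end{equation}
and
\begin{multline}\label{key}
2\langle F_1(\bv_1)-F_2(\bv_2),\bw\rangle
+\|\sigma_1(\bv_1)-\sigma_2(\bv_2)\|_2^2+\nu\|\bw\|_V^2\\
\le C(1+h_1^2+\|\bv_2\|_V^2)\|\bw\|_2^2+C\hat h^2 .
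\end{multline}
\end{lemma}

\begin{proof}
By \eqref{lady}, \eqref{lift}, \eqref{L} and linearity in the control,
\begin{align*}
&\langle F_1(\bv_1)-F_2(\bv_2),\bw\rangle+\nu\|\bw\|_V^2\\
&\qquad=\nu(\br_1-\br_2,\bw)_V-((\bw\cdot\nabla)\bv_2,\bw)-(L_1\bw,\bw)
-((L_1-L_2)\bv_2,\bw)\\
&\qquad\le C\bigl(\hat h+\|\bv_2\|_V\|\bw\|_2+h_1\|\bw\|_2\bigr)\|\bw\|_V
+C\hat h\|\bv_2\|_V\|\bw\|_2\\
&\qquad\le\tfrac{\nu}{2}\|\bw\|_V^2+C(h_1^2+\|\bv_2\|_V^2)\|\bw\|_2^2
+C\hat h^2 .
\end{align*}
Also $\|\sigma_1(\bv_1)-\sigma_2(\bv_2)\|_2\le C(\|\bw\|_2+\hat h)$, and
\eqref{key} follows. For \eqref{coer}, take $\bv_2=0$ and $(a_2,b_2)=0$ in the
display, so that $F_2(\bv_2)=0$, and use the second bound in \eqref{L}.
\end{proof}

\begin{theorem}\label{thm:exist}
For every control and every $\mathcal{F}_0$-measurable $\bv^0$ with values in
$H$, equation \eqref{red} has a solution.
\end{theorem}

\begin{proof}
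\textit{Step 1. Galerkin approximations.}
Write $P_nF=\sum_{\mu_i\le4^n}\langle F,\be_i\rangle\be_i$ and consider, in
$V_n$, the equation
\[
d\bv_n=P_nF(\bv_n)\,dt+P_n\sigma(\bv_n)\,d\cW_t,\qquad\bv_n(0)=P_n\bv^0 .
\]
On each ball of $V_n$ its coefficients are bounded by a multiple of $1+h$, and
Lemma~\ref{lem:key} gives the other hypotheses of (S). Hence $\bv_n$ exists on
$[0,T]$. By It\^o's formula and \eqref{coer},
\[
d\|\bv_n\|_2^2+\nu\|\bv_n\|_V^2\,dt
\le C(1+h^2)(1+\|\bv_n\|_2^2)\,dt+dM_n .
\]
Lemma~\ref{lem:gronwall} shows that the sequence $\|\bv_n\|_X$ is bounded in
probability.

\smallskip
\textit{Step 2. Comparison of two approximations.}
For $n\le l$ put
\[
\theta_{n,l}=2^n\|Q_n\bv_l\|_{L_2(0,T;H)} .
\]
We claim that, along any sequence of pairs $n\le l$ with $n\to\infty$,
\begin{equation}\label{claim}
\theta_{n,l}\to0\ \text{ in probability}\quad\Longrightarrow\quad
\|\bv_l-\bv_n\|_X\to0\ \text{ in probability}.
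\end{equation}
Let $\bw=\bv_l-\bv_n$ and $\bq=Q_n\bw=Q_n\bv_l$. By orthogonality,
\begin{align*}
(P_lF(\bv_l)-P_nF(\bv_n),\bw)
&=\langle F(\bv_l)-F(\bv_n),\bw\rangle+\langle F(\bv_n),\bq\rangle,\\
\|P_l\sigma(\bv_l)-P_n\sigma(\bv_n)\|_2^2
&\le\|\sigma(\bv_l)-\sigma(\bv_n)\|_2^2+\|Q_n\sigma(\bv_l)\|_2^2 .
\end{align*}
It\^o's formula and \eqref{key}, with equal controls, therefore give
\begin{gather*}
d\|\bw\|_2^2+\nu\|\bw\|_V^2\,dt
\le\bigl[C(1+h^2+\|\bv_n\|_V^2)\|\bw\|_2^2+\eta\bigr]dt+dM,\\
\eta=2|\langle F(\bv_n),\bq\rangle|+\|Q_n\sigma(\bv_l)\|_2^2 .
\end{gather*}
We have $\|\bw(0)\|_2\le\|Q_n\bv^0\|_2\to0$, and $B=\|\bv_n\|_X+\|\bv_l\|_X$
is bounded in probability. By Lemma~\ref{lem:gronwall}, it suffices to show
that $\int_0^T\eta\,dt\to0$ in probability.

Since $(\bv_n,\bq)_V=0$, the pairing $\langle F(\bv_n),\bq\rangle$ has three
terms. We bound them using \eqref{lady}, \eqref{dyadic}, \eqref{L} and
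$h\le2^n+(h-2^n)_+$:
\begin{align*}
|(\br,\bq)_V|&\le\|Q_n\br\|_V\|\bq\|_V,\\
|((\bv_n\cdot\nabla)\bv_n,\bq)|&\le C\|\bv_n\|_4\|\bv_n\|_V\|\bq\|_4
\le CB\|\bv_n\|_V\bigl(2^n\|\bq\|_2\|\bq\|_V\bigr)^{1/2},\\
|(L\bv_n,\bq)|&\le C\|\bv_n\|_V\bigl(2^n\|\bq\|_2+B\,(h-2^n)_+\bigr).
\end{align*}
By the Cauchy-Schwarz inequality in time,
\begin{align*}
\int_0^T|\langle F(\bv_n),\bq\rangle|\,dt\le C\Bigl(
&B\|Q_n\br\|_{L_2(0,T;V)}+B^{5/2}\theta_{n,l}^{1/2}\\
&+B\theta_{n,l}+B^2\|(h-2^n)_+\|_{L_2(0,T)}\Bigr).
\end{align*}
The two norms on the right tend to zero almost surely, by dominated
convergence. So the right side tends to zero in probability.

For the noise, fix $k\ge1$ and set
$g_{n,k}=\sup\{\|Q_n\sigma(\bv)\|_2:\|\bv\|_V\le k\}$. Balls of $V$ are
compact in $H$, the map $\sigma$ is continuous, and $Q_n\to0$ uniformly on
compact sets. Hence $g_{n,k}\to0$ pointwise as $n\to\infty$. By \eqref{L} and
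dominated convergence, $g_{n,k}\to0$ in $L_2(0,T)$ almost surely. Moreover
\[
\|Q_n\sigma(\bv)\|_2\le g_{n,k}+\sqrt K\,k^{-1}\|\bv\|_2\|\bv\|_V
\qquad\forall\bv\in V .
\]
This is clear if $\|\bv\|_V\le k$, and otherwise follows by comparing
$\sigma(\bv)$ with $\sigma(0)$. Thus
\[
\int_0^T\|Q_n\sigma(\bv_l)\|_2^2\,dt
\le2\|g_{n,k}\|_{L_2(0,T)}^2+2KB^4k^{-2}.
\]
Choosing first $k$ and then $n$ large completes the proof of \eqref{claim}.

\smallskip
\textit{Step 3. The pigeonhole argument.}
To prove that $\{\bv_n\}$ is Cauchy in probability in $X$, it is enough to
show that $\|\bv_l-\bv_{l'}\|_X\to0$ in probability as $j\to\infty$, for
arbitrary indices $l=l(j)\ge2j$ and $l'=l'(j)\ge2j$. Let
$\Lambda_j=1+\|\bv_l\|_X^2+\|\bv_{l'}\|_X^2$. By \eqref{dyadic},
\[
\sum_{n=j+1}^{2j}\E\,\frac{\theta_{n,l}^2+\theta_{n,l'}^2}{\Lambda_j}\le2 .
\]
So there is a deterministic $n=n(j)\in(j,2j]$ whose term is at most $2/j$.
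Since $\Lambda_j$ is bounded in probability, both $\theta_{n,l}$ and
$\theta_{n,l'}$ tend to zero in probability. By \eqref{claim}, so do
$\|\bv_l-\bv_n\|_X$ and $\|\bv_{l'}-\bv_n\|_X$, and hence
$\|\bv_l-\bv_{l'}\|_X$.

\smallskip
\textit{Step 4. The limit.}
By completeness, $\bv_n$ converges in probability in $X$ to some $\bv$. A
subsequence converges almost surely, so $\bv$ is adapted. For $\bphi\in V$,
\begin{align*}
|\langle F(\bv_n)-F(\bv),\bphi\rangle|
&\le C(1+h+\|\bv_n\|_V+\|\bv\|_V)\|\bv_n-\bv\|_V\|\bphi\|_V,\\
\|\sigma(\bv_n)-\sigma(\bv)\|_2^2&\le K\|\bv_n-\bv\|_2^2 .
\end{align*}
The time integrals of both right sides tend to zero in probability. Hence the
drift integrals and the stochastic integrals in the Galerkin equation converge
in probability. This gives \eqref{red} for $\bphi\in\bigcup_nV_n$, and by
density for all $\bphi\in V$.
\end{proof}

Uniqueness and stability come from the same two lemmas.

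\begin{theorem}\label{thm:stab}
Let $\bv$ and $\bv_n$ solve \eqref{red} with controls $(a,b)$ and $(a_n,b_n)$
and initial values $\bv^0$ and $\bv_n^0$. Let $\hat h_n$ correspond to
$(a_n-a,b_n-b)$. If
\[
\|\bv_n^0-\bv^0\|_2^2+\int_0^T\hat h_n^2\,dt\to0\quad\text{in probability},
\]
then $\|\bv_n-\bv\|_X\to0$ in probability. In particular, for the data of
Definition~\ref{def:sol}, the system \eqref{NS} has exactly one solution.
\end{theorem}

\begin{proof}
Let $\bw=\bv_n-\bv$, $f=F_n(\bv_n)-F(\bv)$ and
$g=\sigma_n(\bv_n)-\sigma(\bv)$. Then
\begin{equation}\label{ito}
d\|\bw\|_2^2=\bigl(2\langle f,\bw\rangle+\|g\|_2^2\bigr)dt
+2(g,\bw)\,d\cW_t .
\end{equation}
To see this, apply the finite-dimensional It\^o formula to $\|P_k\bw\|_2^2$
and let $k\to\infty$. By \eqref{lady} and \eqref{L},
\[
|\langle F(\bv),P_k\bw\rangle|
\le C\bigl(h+\|\bv\|_V+\|\bv\|_2\|\bv\|_V\bigr)\|\bw\|_V
+Ch\|\bv\|_V\|\bw\|_2 .
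\]
The right side is almost surely integrable in time, and there is a similar
bound for $F_n(\bv_n)$. Dominated convergence thus applies to the drift. It
also gives $\int_0^T|(g,Q_k\bw)|^2dt\to0$, so the stochastic integrals
converge in probability. This proves \eqref{ito}.

Combining \eqref{ito} with \eqref{key}, we obtain
\[
d\|\bw\|_2^2+\nu\|\bw\|_V^2\,dt
\le C\bigl[(1+h_n^2+\|\bv\|_V^2)\|\bw\|_2^2+\hat h_n^2\bigr]dt+dM .
\]
Since $h_n\le h+\hat h_n$, the integrals $\int_0^T(1+h_n^2+\|\bv\|_V^2)\,dt$
are bounded in probability, and Lemma~\ref{lem:gronwall} gives the
convergence. A constant sequence gives uniqueness. Existence is
Theorem~\ref{thm:exist}.
\end{proof}

\section{Solution to the control problem}\label{sec:control}

Let $\cA$ be a nonempty set of controls that is compact in
$L_2(\Omega\times(0,T);\Hp)$. The initial velocity is tied to the control by
the relation $\by_0=\bu_0+\ba(0)$, so one may hold either $\bu_0$ or $\by_0$
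fixed while the control varies. The proof in \cite{CC} fixes $\bu_0$. We allow
both conventions, and call the fixed $\mathcal{F}_0$-measurable field the
\emph{initial datum}.

If $\by_0$ is fixed, a control has a state exactly when $\by_0-\ba(0)\in H$
almost surely. By \eqref{lift} this is a closed condition. In that case we
discard the other controls, which preserves compactness, and assume that at
least one control remains.

\begin{theorem}\label{thm:main}
Assume \eqref{G}, and let $\cA$ and the initial datum be as above.
\begin{enumerate}
\item[(i)] The problem $(\mathcal{P})$ has a solution: the cost \eqref{cost},
with values in $[0,\infty]$, attains its infimum over $\cA$.
\item[(ii)] There is a constant $C_0$, depending only on
$\cO,T,\nu,\alpha,p,K$, with the following property. If the initial datum
belongs to $L_4(\Omega;L_2(\cO))$, then every $(a,b)\in\cA$ with
\begin{equation}\label{exp}
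\E\exp\Bigl(4C_0\int_0^T\|(a,b)\|_{\Hp}^2\,dt\Bigr)<\infty
\end{equation}
has finite cost. One such control therefore makes the minimum finite.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By compactness there is a minimizing sequence $(a_n,b_n)$ that converges
in $L_2(\Omega\times(0,T);\Hp)$ to some $(a,b)\in\cA$. Let
$\by_n=\bv_n+\bc_n$ and $\by=\bv+\bc$ be the corresponding states. The
difference $\bv_n^0-\bv^0$ equals $\br_n(0)-\br(0)$ if $\bu_0$ is fixed, and
vanishes if $\by_0$ is fixed. By \eqref{lift},
\[
\E\|\bv_n^0-\bv^0\|_2^2
+\E\int_0^T\bigl(\hat h_n^2+\|\bc_n-\bc\|_2^2\bigr)dt\to0 .
\]
Theorem~\ref{thm:stab} now shows that $\by_n\to\by$ in $L_2(\cO_T)$ in
probability, hence almost surely along a subsequence. Fatou's lemma applies to
the first term of \eqref{cost}, and the second term converges. Therefore
\[
J(a,b,\by)\le\lim_{n\to\infty}J(a_n,b_n,\by_n)=\inf(\mathcal{P}).
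\]

(ii) Let $Z=1+\|\bv\|_2^2$. The proof of \eqref{ito} applies equally to a
single solution. With \eqref{coer} and \eqref{L} it gives
\[
dZ\le C(1+h^2)Z\,dt+dM,\qquad d\langle M\rangle\le C(1+h^2)Z^2\,dt .
\]
Hence $d(Z^2)\le4C_0(1+h^2)Z^2\,dt+2Z\,dM$ for a suitable $C_0>0$. Put
$\xi(t)=\exp(-4C_0\int_0^t(1+h^2)\,ds)$. Then
\[
0\le\xi(t)Z(t)^2\le Z(0)^2+2\int_0^t\xi Z\,dM .
\]
We have $\E Z(0)^2<\infty$ by the assumption on the initial datum,
\eqref{lift} and \eqref{exp}. The right side is thus a nonnegative
supermartingale, and $\E[\xi(t)Z(t)^2]\le\E Z(0)^2$. By the Cauchy-Schwarz
inequality and \eqref{exp},
\[
\sup_{t\le T}\E Z(t)
\le\bigl(\E Z(0)^2\bigr)^{1/2}\bigl(\E[\xi(T)^{-1}]\bigr)^{1/2}<\infty .
\]
So $\by=\bv+\bc\in L_2(\Omega\times\cO_T)$, and the cost is finite.
\end{proof}

\begin{remark}
Part (i) contains \cite[Theorem 4.1]{CC}, which assumes in addition fourth
moments of the data and a bound of the form \eqref{exp} uniformly over $\cA$.
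In both papers $C_0$ is an unspecified constant from the energy inequality.
Its value has no bearing on (i).
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

Existence, uniqueness and continuous dependence of the state all follow from
Lemmas~\ref{lem:gronwall} and~\ref{lem:key}, and the minimizer on a compact
set then follows from Fatou's lemma. The states converge strongly in $X$, so
there are no weak limits of nonlinear terms to identify, and continuity in
time is automatic. The argument also dispenses with the $W_p^1$ theory of the
Stokes system with slip conditions, with boundary estimates for the convective
term, and with the Burkholder-Davis-Gundy inequality.

Our solution class is that of \cite[Definition 3.2]{CC}. The weighted moment
bounds and the additional time integrability recorded in
\cite[Theorems 3.5 and 3.6]{CC} do not enter the formulation of
$(\mathcal{P})$, and we do not reprove them. Strong compactness of $\cA$
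remains essential to the argument. Theorem~\ref{thm:stab} gives only
continuity, whereas the optimality conditions of \cite{CC2,PNU} rest on
Lipschitz estimates.

Several ingredients have precedents. The harmonic gradient is the first half
of the lifting in \cite{CC}, and separating the velocity into its projection
onto $H$ and a gradient determined by the flux is familiar from the
deterministic theory; see Raymond \cite{Ra}. For equal controls, \eqref{key} is
the usual local monotonicity of the planar equations \cite{MS,LR}, and its use
with an exponential weight goes back at least to Schmalfuss \cite{Sm}.
Glatt-Holtz and Ziane \cite{GZ} compare Galerkin approximations pairwise, for
$H^1$ initial data and up to a stopping time. For $L_2$ data, the energy
estimate shows only that each $\theta_{n,l}$ is bounded. Step~3 of
Theorem~\ref{thm:exist} closes this gap, and we have not seen it used for this
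purpose. Selecting a good scale by pigeonholing is itself a common device, and
the bound on the convective term in Step~2 is in the spirit of the dyadic
energy flux estimates of \cite{CCFS}.

\end{document}
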